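\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bff}{\boldsymbol f}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\g}{\mathbf g}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\supp}{supp}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
\title[Blow-up for an active scalar in a second-grade fluid]{Finite-time blow-up for an active scalar in a two-dimensional second-grade fluid with $H^1$ sources}
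\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a nondiffusive scalar $\theta$ that is carried by a two-dimensional second-grade fluid and acts on its velocity $\bu$ through buoyancy. This system is locally well posed for $(\theta,\bu)\in H^1\times H^3$, also when the scalar and momentum equations contain sources with values in $H^1$. We prove that with such sources it is not globally well posed. In every smooth, bounded, simply connected domain, and for all positive material parameters, we construct a smooth solution that starts from rest and blows up in finite time. Both sources are continuous in $H^1$ up to and including the singular time, and the scalar and the energy remain bounded. In a disc driven by a suitable smooth tangential wall traction, both sources can be made arbitrarily small. The construction uses interior sources in both equations, and the problem without them remains open.
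\end{abstract}
\maketitle

\section{Introduction}

Incompressible stirring preserves the $L^p$ norms of a nondiffusive scalar and typically increases its gradient. If the scalar is buoyant, its gradient creates vorticity, which stirs it further. A theory of mixing on a prescribed time interval has to know whether this feedback can produce a singularity. For planar Newtonian fluids viscosity prevents this, as shown by Chae \cite{Chae} and by Hou and Li \cite{HL05}. Optimal mixing of passive and active scalars by wall actuation of such fluids was studied by Hu and Wu \cite{HW}.

In a second-grade fluid the viscous term only damps the transported vorticity. On the other hand, the velocity is three derivatives smoother than that vorticity. The uncoupled planar equations are globally well posed with Navier-slip conditions \cite{BR}, and the inviscid equations in the plane even admit measures as vorticities \cite{OS}. Two other $\alpha$-regularizations of the inviscid, nondiffusive Boussinesq system are globally regular: the averaged model of Hou and Li \cite{HL06} and the Voigt model of Larios, Lunasin and Titi \cite{LLT}. Kinra \cite{Kinra} recently developed a boundary optimal-control theory for mixing by second-grade fluids. It is global in time for a passive scalar but only local for an active one, and continuation of the active state is listed there as an open question.

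We show that continuation fails once the equations carry sources in the class of the local theory. Let $\Omega\subset\R^2$ be bounded and simply connected, with smooth boundary $\Gamma$. Let $\alpha,\nu>0$, $\beta\ge0$ and $\Upsilon_\alpha(\bu)=\bu-\alpha\Delta\bu$. Consider
\begin{equation}\label{state}
\left\{\begin{aligned}
\partial_t\theta+\bu\cdot\nabla\theta&=h&&\text{in }\Omega,\\
\partial_t\Upsilon_\alpha(\bu)-\nu\Delta\bu+\curl\Upsilon_\alpha(\bu)\times\bu+\nabla p&=\xi\theta e_2+\bff&&\text{in }\Omega,\\
\diver\bu&=0&&\text{in }\Omega,\\
\bu\cdot\bn=0,\qquad[2\nu\bn\cdot\mathbb D(\bu)+\beta\bu]\cdot\tau&=\g\cdot\tau&&\text{on }\Gamma.
\end{aligned}\right.
\end{equation}
Here $\mathbb D(\bu)$ is the symmetric gradient and $\g$ is the tangential traction. The scalar is passive for $\xi=0$ and active for $\xi=1$. For $h=0$ and $\bff=0$ this is the state system of \cite{Kinra}. Our results for $\xi=1$, stated in Theorem~\ref{main}, are the following.
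\begin{itemize}
\item In every such domain, with $\g=0$, a smooth solution starting from rest leaves $H^1\times H^3$ at a finite time $T_*$, although $h,\bff\in C([0,T_*];H^1)$. The scalar stays bounded, and $\int_0^{T_*}\|\nabla\bu\|_{L^\infty}dt=\infty$.
\item In a disc the same happens with $h$ and $\bff$ arbitrarily small in that space, for a suitable large smooth traction.
\end{itemize}
For $\xi=0$ no such data produce a singularity, so the blow-up is caused by the coupling. We know of no earlier singularity result for the active system.

The proof is a cascade through nested scales whose errors are placed in the sources. This general strategy is due to C\'ordoba and Mart\'inez-Zoroa \cite{CM,CMipm}. The closest earlier work is their forced blow-up, with La\'in-Sanclemente, for the inviscid Boussinesq system \cite{CLM}, where the scalar is also switched on and off by its source. For the porous medium equation the source can be smooth \cite{CMipm} or absent \cite{Dai,Zheng}. We also use the odd symmetry and the area argument of Kiselev and \v Sver\'ak \cite{KS}.

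The amplification mechanism has to be different here. At small scales the transported quantity is $Q=\Delta^2\psi$, where $\psi$ is the stream function, and the strain is bounded by $\|Q\|_{L^1}$. Concentrating $Q$ is therefore not enough: a bounded scalar has to create an unbounded mass of $Q$. Each stage of our cascade starts from a linear flow that stretches vertically, then horizontally, then vertically again. During this cycle a small oscillatory scalar creates many thin filaments of $Q$. A small shear aligns them into blocks of one sign, in the manner of a plasma echo \cite{GOM}. The nonlinear evolution of these blocks then generates a new cycle, which is faster and has a much larger amplitude.

Section~\ref{sec2} states the theorem, formulates the inductive step and collects kernel estimates. Section~\ref{sec3} bounds from below the strain accumulated by one thin block. Section~\ref{sec4} arranges blocks so that they generate a cycle, and Section~\ref{sec5} creates them by buoyancy. The theorem is proved in Section~\ref{sec6}.

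\section{Mathematical formulation}\label{sec2}

\subsection{Notation and main result}
We write $\|\cdot\|_p$ for $L^p$ norms and $B_\varrho$ for the disc of radius $\varrho$ about the origin. We put $\nabla^\perp=(-\partial_2,\partial_1)$ and $x^*=\nabla^\perp(x_1x_2)=(-x_1,x_2)$. We fix a radial cutoff $\chi\in C_c^\infty(B_2)$ equal to $1$ on $B_1$. Throughout, $L$ is a sufficiently large integer. Positive constants $c,C$ do not depend on $L$ or on the stage of the construction.

\begin{theorem}\label{main}
Let $\xi=1$, $\alpha,\nu>0$, $\beta\geq0$ and $T>0$. There exist $T_*\in(0,T)$, sources $h,\bff\in C([0,T_*];H^1(\Omega))$, a tangential field $\g\in C^\infty([0,T]\times\Gamma)$, and a solution $(\theta,\bu)\in C^\infty([0,T_*)\times\overline\Omega)$ of \eqref{state} with zero initial data, such that
\[
\lim_{t\uparrow T_*}\|\bu(t)\|_{H^3}=\infty,\qquad
\limsup_{t\uparrow T_*}\|\nabla\theta(t)\|_2=\infty,\qquad
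\int_0^{T_*}\|\nabla\bu\|_\infty\,dt=\infty,
\]
whereas $\sup_{t<T_*}(\|\theta(t)\|_\infty+\|\bu(t)\|_{H^1})<\infty$. Moreover:
\begin{itemize}
\item[(i)] in every smooth, bounded, simply connected domain one can take $\g=0$;
\item[(ii)] if $\Omega$ is a disc and $\eps_0>0$, one can instead choose $\g$ so that $\|h(t)\|_{H^1}+\|\bff(t)\|_{H^1}\le\eps_0$ on $[0,T_*]$.
\end{itemize}
\end{theorem}

\begin{remark}
The estimates in \cite[Section 3]{Kinra} are $L^2$ estimates for $\theta$, $\nabla\theta$ and $\curl\Upsilon_\alpha(\bu)$, together with the energy inequality. Sources in $L^2(0,T;H^1)$ add only pairings with $h$, $\nabla h$, $\curl\bff$ and $\bff$, which Young's inequality absorbs. They cancel in the uniqueness proof. Hence \eqref{state} is well posed in $H^1\times H^3$, locally for $\xi=1$ and globally for $\xi=0$, and our solution is the unique maximal one. In case (ii), deleting the small sources and keeping the traction gives a global solution with $\theta=0$.
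\end{remark}

\subsection{The inductive step}
A change of time removes the damping. Let $\kappa=\nu/\alpha$, denote physical time by $\tilde t$, and set
\[
t=(1-e^{-\kappa\tilde t})/\kappa,\qquad \bu=(1-\kappa t)\nabla^\perp\psi,\qquad D_t=\partial_t+\nabla^\perp\psi\cdot\nabla .
\]
From now on $0\le t\le T_0$, where $T_0\le\min(1,1/(2\kappa))$ corresponds to a physical time less than $T$. With $m_0=\kappa/(1-\kappa t)$ and $m_1=(1-\kappa t)^{-2}\in[1,4]$, define
\begin{equation}\label{res}
\cR_1(\psi,\theta)=D_t(\Delta\psi-\alpha\Delta^2\psi)-m_0\Delta\psi-m_1\partial_1\theta,\qquad\cR_2(\psi,\theta)=D_t\theta .
\end{equation}
The curl of the momentum equation reads $\curl\bff=(1-\kappa t)^2\cR_1$. Since $\Omega$ is simply connected, every smooth pair $(\psi,\theta)$ therefore solves the interior equations in \eqref{state}, for some pressure, with
\begin{equation}\label{sources}
h=(1-\kappa t)\cR_2,\qquad\bff=(1-\kappa t)^2\nabla^\perp\Delta_D^{-1}\cR_1 .
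\end{equation}
Here $\Delta_D$ is the Dirichlet Laplacian, so $\|\bff\|_{H^1}\le C\|\cR_1\|_2$.

\begin{definition}\label{cycle}
A smooth function $b(t)$ is an \emph{$L$-cycle} with times $S_0<S_1<S_2<S_3$ in $[0,T_0]$ if, for $A=b(S_1)-b(S_2)$,
\begin{gather*}
L^{100}\le A\le L^{2000},\qquad b(S_1)-b(S_0)\ge2A,\qquad b(S_3)-b(S_2)\ge2A,\\
|b'|\le e^{\sqrt L}\ \text{ on }[S_0,S_3],\qquad\int_{S_0}^{S_1}(b')_-+\int_{S_1}^{S_2}(b')_+\le L,\qquad\int_{S_2}^{S_3}(b')_-\le1 .
\end{gather*}
\end{definition}

The associated flow is $b'(t)x^*$. We put $L_+=\lceil e^{L/1000}\rceil$, $r=\exp(-L^{50})$ and $r_+=\exp(-L_+^{50})$.

\begin{proposition}\label{induction}
Let $b$ be an $L$-cycle, with $L\ge L_0(\alpha,\nu)$. There exist an $L_+$-cycle $b_+$ with times $t_0<t_1<t_2<t_3$ in $(S_2,S_3)$, and smooth functions $\phi,\theta$ on $[S_0,t_3]\times\R^2$, supported in $B_{r/2}$ and vanishing near $t=S_0$, with the following properties. Put $\psi=b'x_1x_2+\phi$.
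\begin{itemize}
\item[(a)] $\|\cR_1(\psi,\theta)\|_2+\|\cR_2(\psi,\theta)\|_{H^1}+\|\Delta\phi\|_2+\|\theta\|_\infty\le1/L$ on $[S_0,t_3]$.
\item[(b)] On $[t_0,t_3]$ we have $\theta=0$, $\psi=b_+'x_1x_2$ in $B_{r_+}$, and $\|\Delta^2\phi\|_{L^2(\R^2\setminus B_{r_+})}\ge L$.
\item[(c)] $\|\nabla\theta(t)\|_2\ge L$ for some $t<t_0$.
\end{itemize}
\end{proposition}

\subsection{Auxiliary results}
A function is called \emph{odd} if it is odd in each of $x_1,x_2$. Let $\cK=(0,\infty)^2$, and let $G(x)=|x|^2\log|x|/(8\pi)$ be the fundamental solution of $\Delta^2$. For $Q\in C_c^\infty(\R^2)$ set $\Psi[Q]=G*Q$ and $v[Q]=\nabla^\perp\Psi[Q]$. For odd $Q$, the strain at the origin and the energy are
\[
s[Q]=\partial_{12}\Psi[Q](0)=\frac1\pi\int_\cK\frac{y_1y_2}{|y|^2}Q\,dy,\qquad E[Q]=\int Q\,\Psi[Q]=\|\Delta\Psi[Q]\|_2^2 .
\]
In that case $\Psi[Q](x)=\int_\cK\cG(x,y)Q(y)dy$, where $\cG$ is the signed sum of four reflections of $G$. Since $G=g(|x|^2)$ with $g''(s)=1/(16\pi s)$, this sum is a double integral of $g''$:
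\begin{equation}\label{kernel}
\cG(x,y)=\frac{x_1x_2y_1y_2}{\pi}\langle\cD^{-1}\rangle,\qquad\cD=|x|^2+|y|^2+2\sigma_1x_1y_1+2\sigma_2x_2y_2 .
\end{equation}
The brackets denote the average over $\sigma\in[-1,1]^2$. For $x,y\in\cK$,
\begin{equation}\label{Dfacts}
\cD\ge|x-y|^2,\qquad|\nabla_x\cD|\le2\cD^{1/2},\qquad\langle\cD^{-1}\rangle\ge(|x|^2+|y|^2)^{-1}.
\end{equation}

\begin{definition}
An odd $Q\in C_c^\infty$ is a \emph{block} of strength $\gamma$ and sides $(X_1,X_2)$ if in $\cK$ it has one sign and is supported in $[X_1/2,4X_1]\times[X_2/2,4X_2]$, and
\[
\|Q\|_1\ge\gamma/C_0,\qquad\|Q\|_\infty\le C_0\gamma/(X_1X_2).
\]
Here $C_0$ is an absolute constant, fixed in Section~\ref{sec5}. The \emph{sign} of the block is its sign in $\cK$, and its \emph{aspect} is $\mu=\min(X_1/X_2,X_2/X_1)$.
\end{definition}

\begin{lemma}\label{ker}
Let $Q\in C_c^\infty$ be odd, and write $\Psi,v,s,E$ for the associated quantities.
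\begin{itemize}
\item[(a)] $|v_i(x)|\le\|\partial_{12}\Psi\|_\infty|x_i|\le C\|Q\|_1|x_i|$. If $\supp Q\subset B_\varrho$, then $|v|\le C\varrho\|Q\|_1$.
\item[(b)] $|v(x)-sx^*|\le C(\|Q\|_1\|Q\|_\infty)^{1/2}|x|^2$.
\item[(c)] $|v(x)|\le C(\|Q\|_1|x|)^{1/2}E^{1/4}$.
\item[(d)] For a block, $c\gamma\mu\le|s|\le C\gamma\mu$ and $\|\partial_{12}\Psi\|_\infty\le C\gamma\mu\log(e/\mu)$.
\item[(e)] There is an absolute $c_0\in(0,1)$ such that, if $Q\ge0$ in $\cK$ and $x\in\cK$, then
\begin{align*}
v_1(x)&\le-\frac{x_1}{2\pi}\int_\cK\frac{y_1y_2\,Q(y)}{|x|^2+|y|^2}dy&&\text{when }x_2\le c_0x_1,\\
|v(x)|&\le Cs|x|&&\text{when }c_0/2\le x_2/x_1\le c_0 .
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
The kernel $k=\partial_{12}G=x_1x_2/(4\pi|x|^2)$ is bounded, and $v_i=0$ on $\{x_i=0\}$. This gives the first part of (a), and also $|\nabla_x\cG|\le C|x|$ and $|\nabla_y\cG|\le C|y|$. For $|x|\ge2|y|$, \eqref{kernel} gives $|\nabla_x\cG|\le C|y|^2/|x|$, which completes (a).

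Put $\cG_0=\cG-x_1x_2y_1y_2/(\pi|y|^2)$. For $|y|\ge2|x|$ the function $\langle\cD^{-1}\rangle$ is smooth, homogeneous of degree $-2$ and even in $x$. Together with the preceding bounds, this yields
\begin{equation}\label{G0}
|\cG_0|+|x||\nabla_x\cG_0|+|y||\nabla_y\cG_0|\le C|x|^2\min(1,|x|^2/|y|^2).
\end{equation}
Now (b) follows from $\int|Q|/|y|\le C(\|Q\|_1\|Q\|_\infty)^{1/2}$. For (c), Fourier inversion and $v(0)=0$ give, for every $R>0$,
\[
|v(x)|\le C|x|^{1/2}\int|\eta|^{-5/2}|\widehat Q(\eta)|\,d\eta\le C|x|^{1/2}\bigl(R^{1/2}E^{1/2}+R^{-1/2}\|Q\|_1\bigr),
\]
and we optimize in $R$.

The bounds on $s$ in (d) are immediate. For the last bound assume $X_2\le X_1$, and pair $y$ with $\bar y=(y_1,-y_2)$. On the support, $|k(x-y)-k(x-\bar y)|\le C\min(1,X_2/|x_1-y_1|)$. Integration gives the claim.

For the first part of (e), by \eqref{kernel} and \eqref{Dfacts} it suffices to show $4x_2\langle\cD^{-3/2}\rangle\le\langle\cD^{-1}\rangle$. Let $d^2=(x_1-y_1)^2+x_2^2+y_2^2$ and $p=2x_1y_1$. Then
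\[
(1-|\sigma_2|)d^2+(1+\sigma_1)p\le\cD\le2d^2+(1+\sigma_1)p .
\]
Hence $\langle\cD^{-3/2}\rangle\le C/(pd)$ and $\langle\cD^{-1}\rangle\ge\log(1+p/d^2)/(2p)$. As $x_2\le d$, this settles the case $d\le c'x_1$ for a small absolute $c'$. If $d\ge c'x_1$ and $c_0\le c'/8$, then $\cD^{1/2}\ge d-2x_2\ge4x_2$, which settles the other case.

For the second part we need $|\nabla_x\cG|\le C|x|y_1y_2/|y|^2$. If $|x-y|\le c_0|x|/8$, then $y_1y_2\ge c|y|^2$ and we use $|\nabla_x\cG|\le C|x|$. Otherwise $\cD\ge c(|x|^2+|y|^2)$ and we use \eqref{kernel}.
\end{proof}

The next lemma bounds the cost of making a flow exactly linear near the origin. It requires no bound on $\nabla Q$.

\begin{lemma}\label{core}
On a fixed disc about the origin, let $\psi$ be smooth and odd, and let $U$ be a smooth field with an odd stream function. Put $Q=\Delta^2\psi$, $D=\partial_t+U\cdot\nabla$ and $\eta=\psi-\partial_{12}\psi(t,0)x_1x_2$. Let $\vartheta(t)\in[0,1]$ and $\Lambda\ge1$, and assume
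\[
|\psi|+|\partial_t\psi|+|Q|+|DQ|+|\vartheta'|\le\Lambda,\qquad|U|\le\Lambda|x| .
\]
Then, for small $\varrho$, the function $\psi^c=\vartheta\chi(x/\varrho)\eta$ satisfies
\[
\|D\Delta^2\psi^c\|_2+\|D\Delta\psi^c\|_2+\|\Delta\psi^c\|_2\le C\Lambda^3\varrho^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\chi_0$ be a fixed radial cutoff supported in the disc. We have $\partial_t(\chi_0Q)=-\diver(U\chi_0Q)+O(\Lambda^2)$. The function $\psi-\Psi[\chi_0Q]$ and its time derivative are odd, biharmonic near $0$ and $O(\Lambda^2)$. They therefore contribute $O(\Lambda^2|x|^4)$ to $\eta$ and $\partial_t\eta$. For $\Psi[\chi_0Q]$ we use \eqref{G0}, after integrating the divergence by parts. This gives $|\eta|+|\partial_t\eta|\le C\Lambda^2|x|^{7/2}$ near $0$.

Scaled interior estimates on $B_{4\varrho}$ for $\Delta^2\eta=Q$ and $\Delta^2\partial_t\eta=DQ-\diver(UQ)$ now give
\[
\|\nabla^j\eta\|_{L^2(B_{2\varrho})}\le C\Lambda^2\varrho^{9/2-j}\quad(j\le4),\qquad
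\|\nabla^j\partial_t\eta\|_{L^2(B_{2\varrho})}\le C\Lambda^2\varrho^{9/2-j}\quad(j\le3).
\]
The function $\Delta^2\psi^c$ is the sum of $\vartheta\chi(x/\varrho)Q$ and of products $\vartheta\nabla^{4-j}[\chi(x/\varrho)]\nabla^j\eta$ with $j\le3$. Since $D(\vartheta\nabla^i[\chi(x/\varrho)])=O(\Lambda\varrho^{-i})$, each term has the stated bound. The terms involving $\Delta\psi^c$ are smaller.
\end{proof}

\section{Strain accumulated by a thin block}\label{sec3}

In this section $Q$ is a smooth, odd, compactly supported solution of
\begin{equation}\label{model}
\partial_tQ+(v[Q]+b'(t)x^*+w)\cdot\nabla Q=0,\qquad0\le t\le t_e .
\end{equation}
Here $b$ is any smooth function with $b(0)=0$, and $w$ is a smooth field with an odd stream function. The flow preserves area and each quadrant. Points moving with the flow are called particles.

\begin{lemma}[Confinement]\label{conf}
Let $\|Q\|_1\le\gamma$ and $\supp Q(0)\subset B_\varrho$. Suppose that $\Lambda$ exceeds an absolute constant, $\eta\le1$, and
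\[
\int|b'|\,dt\le\log\Lambda,\qquad\gamma t_e\le\Lambda,\qquad\int\|w\|_{L^\infty(B_{\Lambda^6\varrho})}dt\le\eta\Lambda^{-6}\varrho .
\]
Then $\supp Q(t)\subset B_{\Lambda^6\varrho}$ and $E(t)\le e^{4\int|b'|}(E(0)+C\eta\gamma^2\varrho^2)$.
\end{lemma}

\begin{proof}
Write $\bar w(t)$ for the norm of $w$ above, and argue as long as the support lies in $B_{\Lambda^6\varrho}$. We have $E'=2\int Q(b'x^*+w)\cdot\nabla\Psi$. The linear flow changes the logarithm of the length of a frequency at a rate at most $|b'|$. By Plancherel's theorem and Lemma~\ref{ker}(a), $E'\le4|b'|E+C\gamma^2\Lambda^6\varrho\,\bar w$. This proves the energy bound.

Since $E(0)\le C\gamma^2\varrho^2$, we get $E\le C\Lambda^4\gamma^2\varrho^2$. By Lemma~\ref{ker}(c), along a particle the quantity $R=|x|\exp(-\int_0^t|b'|)$ satisfies $R'\le C\Lambda\gamma(\varrho R)^{1/2}+\bar w$. Thus $R\le C\Lambda^4\varrho$ and $|x|\le C\Lambda^5\varrho$, which closes the argument.
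\end{proof}

\begin{lemma}[Accumulated strain]\label{engine}
Let $Q(0)$ be a positive block of strength $\gamma$ and sides $(X,aX)$, where $e^{-30L}\le a\le e^{-L}$. Assume
\[
\gamma t_e\le e^{30L},\qquad\int|b'|\,dt\le L^{2/3},\qquad\int\gamma ae^{2b}dt\ge L^2,\qquad
\int\|w\|_{L^\infty(B_{e^{200L}X})}dt\le e^{-L^{3/2}}X .
\]
Then $\int_0^{t_e}s[Q]\,dt\ge a^{-1/4}$.
\end{lemma}

\begin{proof}
By scaling we take $X=1$. Mass means the measure $Q\,dx$ on $\cK$. The total mass $\mathfrak m_0$ is comparable to $\gamma$, and $Q\le C\gamma/a$. Lemma~\ref{ker}(d) gives $|\Psi|\le CL\gamma a\,x_1x_2$ at time $0$, so $E(0)\le CL\gamma^2a^2$. Apply Lemma~\ref{conf} with $\Lambda=e^{31L}$ and $\eta=a^2$. The support stays in $B_{e^{200L}}$, where we denote the supremum of $|w|$ by $\bar w$, and
\begin{equation}\label{Ebound}
E(t)\le e^{5L^{2/3}}\gamma^2a^2 .
\end{equation}

\step{Step 1: Half of the mass leaves the sector $\{x_2<c_0x_1\}$ at some time.}
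Suppose not. Let $\mathcal P(t)$ consist of the particles of the support that have stayed in this sector during $[0,t]$. It has mass at least $\mathfrak m_0/2$. Let $Y(t)$ be the supremum of $x_1$ over $\mathcal P(t)$. Since $v_1\le0$ in the sector, $e^bY\le5$.

For $\sigma=ca/L$, the set $\{y\in[0,Y]^2:y_1y_2\le\sigma\}$ has area at most $\sigma(1+\log_+(Y^2/\sigma))\le CL\sigma$. Its mass is at most $\mathfrak m_0/4$ if $c$ is small. Hence $\int_{\mathcal P(t)}y_1y_2Q\ge c\gamma a/L$. By Lemma~\ref{ker}(e), every particle of $\mathcal P(t)$ with $x_1\ge Y/2$ satisfies
\[
(e^bx_1)'\le-\frac{c\gamma ae^b}{LY}+e^b\bar w\le-\frac{c\gamma ae^{2b}}{5L}+e^b\bar w .
\]
The family $\mathcal P(t)$ only loses particles, so $e^bY$ obeys the same inequality in integrated form. This gives $e^bY\le5-cL<0$ at time $t_e$, which is absurd.

\step{Step 2: The mass leaves in small portions.}
Let $\mathcal C=\{x\in\cK:c_0/2\le x_2/x_1\le c_0\}$, and let $\mathfrak m(t)$ be its mass. At least half of this mass lies where $|x|^2\ge c\,\mathfrak m a/\gamma$. By \eqref{kernel} and \eqref{Dfacts},
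\[
E\ge c\iint_{\mathcal C\times\mathcal C}\min(|x|,|y|)^2Q(x)Q(y)\ge c\,\mathfrak m^3a/\gamma .
\]
So \eqref{Ebound} gives $\mathfrak m(t)\le e^{2L^{2/3}}\gamma a^{1/3}$.

Each particle that leaves the sector increases $\log(x_2/x_1)$ by $\log2$ inside $\mathcal C$. There this quantity changes at a rate at most $C(s[Q]+|b'|+\bar w/|x|)$, by Lemma~\ref{ker}(e). Integrate over particles and time, using Step 1 and $\int_\cK Q/|x|\le C\gamma a^{-1/2}$. We obtain
\[
c\gamma\le e^{2L^{2/3}}\gamma a^{1/3}\int(s[Q]+|b'|)\,dt+C\gamma a^{-1/2}e^{-L^{3/2}} .
\]
The conclusion follows because $e^{-30L}\le a\le e^{-L}$.
\end{proof}

Equation \eqref{model} is invariant under $Q\mapsto-Q(x_2,x_1)$ and $b\mapsto-b$, with $w$ reflected. The lemma therefore also applies to a negative block with sides $(aX,X)$, with $e^{-2b}$ in place of $e^{2b}$. In that case it gives $\int s[Q]\le-a^{-1/4}$.

\section{Generation of a faster cycle}\label{sec4}

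\subsection{The configuration}
Let $b$ be an $L$-cycle and $S_2<t_a<t_0<S_3$. In this section we normalize $b(t_0)=0$, and we assume that $b\le0$ on $[t_a,t_0]$ and $b(S_3)\ge4L^4$. Let $t'$ and $t_1$ be the first times after $t_0$ at which $b=2L^4$ and $b=3L^4$. Put
\begin{gather*}
\eps=L^{-5},\qquad T_1=e^{-L^2},\qquad T_2=e^{-L^3},\qquad t_2=t_1+T_1,\qquad t_3=t_2+T_2,\\
\delta_1=e^{-2L}T_1,\qquad\delta_2=e^{-\sqrt L}T_2,\qquad\omega_i=(1-c_1\eps)^i .
\end{gather*}
The absolute constant $c_1>0$ is fixed in Step 3 below. The bound on $b'$ gives $t_3<S_3$.

We use blocks $Q_1,\dots,Q_n$, numbered in the order of the following table. The last column is explained below.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l|c|c|l}
group&members&sign&strength $\gamma_k$&target level\\\hline
$\mathsf P_2$&one for each $i\ge0$ with $\omega_i>\delta_2$&$+$&$\eps/\omega_i$&$b_k(t_2)$\\
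$\mathsf E_3$&one&$+$&$L^{-6}e^{20L}/\delta_2$&$b_k(t_2)+10L$\\
$\mathsf P_1$&one for each $i\ge0$ with $\omega_i>\delta_1$&$+$&$\eps/\omega_i$&$b_k(t_1)$\\
$\mathsf R$&$L^7$ rounds, each with $j=0,\dots,L^2$&$-$&$\eps/T_1$&$b_k(t_1)+j$\\
$\mathsf E_2$&one&$-$&$e^L/T_1$&$b_k(t_1)$\\
$\mathsf E_1$&one&$+$&$e^{20L}$&$b_k(t')+11L$
\end{tabular}
\end{center}
We have $n\le2L^9$ and $\sum\gamma_k\le e^{2L^3}$. The blocks after $\mathsf E_3$ have total strength at most $e^{2L^2}$.

The block $\mathsf E_i$ will drive the $i$th phase of the new cycle. The group $\mathsf P_i$ produces a short pulse of strain at time $t_i$. The pulse at $t_1$ turns $\mathsf E_2$ from a horizontal into a vertical block before it can react. The group $\mathsf R$ then reverses the strain slowly, which activates $\mathsf E_2$. The pulse at $t_2$ activates $\mathsf E_3$.

Let $\exp(-L^{2000})\le\ell\le1$ and $\ell_k=\ell e^{-kL^{10}}$. Note that $r_+\le\ell_ne^{-L^{10}}$. Suppose we are given smooth data $Q(t_a)=\sum_kQ_k+Q_w$, each summand depending continuously on a parameter $\lambda\in[L^4,L^5]^n$, with two properties.
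\begin{itemize}
\item[(D1)] $Q_k$ is a block with the tabulated sign and strength, and with sides $X_1=\ell_ke^{\lambda_k-b(t_a)}$ and $X_2=\ell_k^2/X_1$. In $\cK$ it is supported in $[X_1,2X_1]\times[X_2,2X_2]$.
\item[(D2)] $Q_w$ is odd and $\|Q_w\|_1\le e^{-L^{10}/2}$. On its support, $\ell_n\le e^{b(t_a)}|x_1|\le\ell$ and $e^{-b(t_a)}|x_2|\le\ell$.
\end{itemize}
Let $\vartheta_0(t),\vartheta_1(t)\in[0,1]$ be smooth and equal to $1$ for $t\ge t_0$. On $[t_a,t_3]$ we solve
\begin{equation}\label{aux}
\begin{gathered}
\partial_tQ+U\cdot\nabla Q=0,\qquad U=b'x^*+\vartheta_0v[Q]-\nabla^\perp\psi^c,\\
\psi^c=\vartheta_1\chi(x/r_+)\bigl(\Psi[Q]-s[Q]x_1x_2\bigr).
\end{gathered}
\end{equation}
The conserved norms $\|Q\|_1$ and $\|Q\|_\infty$ bound $|U|/|x|$ and the local $C^2$ norms of $U$. The usual iteration along characteristics therefore gives a unique smooth odd solution on the whole interval, depending continuously on $\lambda$. We transport each $Q_k$ and $Q_w$ by $U$.

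\begin{proposition}\label{package}
For some $\lambda$, the function $b_+(t)=b(t)+\int_{t_0}^ts[Q]$ is an $L_+$-cycle with times $t_0,t_1,t_2,t_3$. On $[t_a,t_3]$ the support of $Q$ lies in the disc of radius $\ell\exp(L^5-b(t_a))$.
\end{proposition}

\subsection{Proof of Proposition~\ref{package}}
For $t\ge t_0$ define
\[
s_k=s[Q_k],\qquad b_k=b+\sum_{j<k}\int_{t_0}^ts_j,\qquad\mu_k=e^{-2|b_k-\lambda_k|}.
\]
At all times $s_k$ has the sign of the block, and $|s_k|\le C\gamma_k$.

\step{Step 1: Passive blocks.}
Consider first $[t_a,t_0]$. As long as $e^bx_1$ and $e^{-b}x_2$ change by a factor less than $2$ along particles, each $Q_k$ is a block of aspect at most $e^{-2L^4}$, and the support avoids $B_{2r_+}$. Lemma~\ref{ker}(a),(d) then gives $|v_i[Q]|\le e^{-L^4}|x_i|$. Hence these quantities change by a factor $1+O(e^{-L^4})$ up to time $t_0$.

For $t\ge t_0$ and each $k$ we can write
\[
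U=b_k'x^*+\sum_{j\ge k}v[Q_j]+w_k,\qquad w_k=\sum_{j<k}(v[Q_j]-s_jx^*)+v[Q_w]-\nabla^\perp\psi^c .
\]
We have $\|Q_j\|_1\|Q_j\|_\infty\le C\gamma_j^2/\ell_j^2$ and $|\nabla\psi^c|\le Ce^{2L^3}r_+$. So Lemma~\ref{ker}(a),(b) gives, at all times,
\begin{equation}\label{wk}
|w_k(x)|\le\ell_ke^{-L^{10}/3}\qquad\text{for }|x|\le\ell_ke^{L^9}.
\end{equation}
Lemma~\ref{conf}, with $\Lambda=e^{L^8}$ and $\varrho=6\ell_ke^{L^5}$, now shows that
\begin{equation}\label{cluster}
\bigcup_{j\ge k}\supp Q_j(t)\subset B_{\ell_ke^{L^9}}\qquad\text{as long as }\int_{t_0}^t|b_k'|\le L^8 .
\end{equation}
Here we used that the blocks have disjoint supports. For $k=1$ the condition holds up to $t_3$. The blocks then induce a velocity at most $C\ell$, and Gronwall's inequality for the particles of $Q_w$ gives the assertion on the support of $Q$.

Call $Q_k$ \emph{passive until $\bar t$} if
\[
\int_{t_0}^{\bar t}|b_k'|\le L^8/2\qquad\text{and}\qquad\gamma_k\int_{t_0}^{\bar t}\mu_k\le10\eps .
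\]
We claim that in this case, on $[t_0,\bar t]$,
\begin{equation}\label{passive}
Q_k\text{ is a block with sides }(\ell_ke^{\lambda_k-b_k},\ell_ke^{b_k-\lambda_k}),\qquad c\gamma_k\mu_k\le|s_k|\le C\gamma_k\mu_k .
\end{equation}
While this holds, $\int|s_k|\le C\eps$, so \eqref{cluster} applies with $k+1$. By Lemma~\ref{ker}(a), the later blocks induce a velocity at most $\ell_ke^{-L^{10}/3}$. The sides $X_i$ lie between $\ell_ke^{-L^8}$ and $\ell_ke^{L^8}$. Also $\mu\log(e/\mu)\le2L^4\mu+Ce^{-L^4/2}$. By \eqref{wk} and Lemma~\ref{ker}(a),(d), the change of $\log(x_i/X_i)$ along a particle of $Q_k$ is at most $CL^4\eps+e^{-L}\le C/L$. This closes the bootstrap and proves the claim.

\step{Step 2: Choice of $\lambda$.}
Map $\lambda$ to the vector of target levels in the table, each projected onto $[L^4,L^5]$. This is a continuous map of a cube into itself. Let $\lambda$ be a fixed point, given by Brouwer's theorem.

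We analyse the blocks in increasing order of $k$, which is possible because Step 1 assumes nothing about later levels. The bounds obtained for the earlier blocks will give $\int|b_k'|\le CL^4$ on the interval used for $Q_k$. They will also give $|b_k-b|\le CL^3$ at the time appearing in its target. The target then lies inside $[L^4,L^5]$, so $\lambda_k$ equals it.

\step{Step 3: The pulse $\mathsf P_2$.}
We work on $[t_0,t_3]$, with $t_c=t_2$ and $\delta=\delta_2$. The function $\bar b_k=b_k+\int_{t_0}^t(b')_-$ is nondecreasing. Put $p_k(t)=|\bar b_k(t)-\bar b_k(t_c)|$. Then $e^{-2}\le\mu_ke^{2p_k}\le e^2$.

We show by induction that $\int e^{-2p_k}dt\le\omega_i$ if $Q_k$ is the member with index $i$. This is clear for $i=0$. If it holds for $i$, then $Q_k$ is passive. With $y(t)=\int_{t_c}^te^{-2p_k}$, \eqref{passive} gives $p_{k+1}\ge p_k+c\gamma_k|y|$. The range of $y$ has length at most $\omega_i$, and $\gamma_k\omega_i=\eps$. Hence
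\[
\int e^{-2p_{k+1}}dt\le\int_{-\omega_i/2}^{\omega_i/2}e^{-2c\gamma_k|y|}dy\le(1-c_1\eps)\omega_i
\]
for a suitable absolute $c_1$. Let $p$ denote the function $p_k$ for the first block after the group. By monotonicity on each side of $t_c$,
\begin{equation}\label{pulse}
\int e^{-2p}dt\le\delta,\qquad e^{-2p(t)}\le\delta/|t-t_c| .
\end{equation}

We also need an upper bound on the strain. Let $\sigma_i=\gamma_ke^{-2p_k}$ for the member with index $i$, and $\Sigma=\sum_{i\ge1}\sigma_i$. Then $\sigma_i\le2\sigma_{i-1}$. Differentiating with respect to $|t-t_c|$ on either side of $t_c$, we get
\[
\Sigma'\le-c\sum_{i\ge1}\sigma_i\sum_{j<i}\sigma_j\le-\frac c4\Sigma^2 .
\]
Thus $\Sigma\le C/|t-t_c|$. Moreover $\sigma_0\le\eps$, and the total strength of the group is at most $C/\delta$. Therefore
\begin{equation}\label{tail}
\sum_{\text{group}}s_k(t)\le\frac{C}{\delta+|t-t_c|}.
\end{equation}
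In particular, the time integral of this sum is at most $CL^3$.

\step{Step 4: The block $\mathsf E_3$ and the pulse $\mathsf P_1$.}
For $\mathsf E_3$ and $t\le t_2$ we have $\mu_k\le Ce^{-20L}e^{-2p}$. By \eqref{pulse}, this block is passive until $t_2$, and $s_k(t)\le C/(t_2-t)$.

We apply Lemma~\ref{engine} on $[t_2,t_3]$, with $a=e^{-20L}$ and with $b_k-b_k(t_2)$ in place of $b$. This function is at least $-1$, and its variation is at most $C\sqrt L$ by \eqref{tail}. Also $\gamma_kaT_2=L^{-6}e^{\sqrt L}$. The perturbation is $w_k+\sum_{j>k}v[Q_j]$. It is admissible by \eqref{wk} and Lemma~\ref{ker}(a), since $T_2\sum_{j>k}\gamma_j\le e^{2L^2-L^3}$. Hence
\begin{equation}\label{E3}
\int_{t_2}^{t_3}s_{\mathsf E_3}\ge e^{5L}.
\end{equation}

All blocks so far are positive. So Step 3 applies to $\mathsf P_1$ on $[t_0,t_2]$, with $t_c=t_1$ and $\delta=\delta_1$. From now on $p$ and \eqref{pulse} refer to $\mathsf P_1$.

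\step{Step 5: The group $\mathsf R$.}
For a block of $\mathsf R$ or for $\mathsf E_2$, we have $\mu_k\le Ce^{-2p}$ on $[t_0,t_1]$, provided the earlier negative blocks contribute at most $1$ to $b_k$ there. By \eqref{pulse}, \eqref{passive} and induction, this proviso holds, and
\begin{equation}\label{before}
\sum_{\mathsf R,\,\mathsf E_2}\int_{t_0}^{t_1}|s_k|\le Ce^{-L},\qquad\sum_{\mathsf R,\,\mathsf E_2}|s_k(t)|\le\frac1{t_1-t}\quad(t<t_1).
\end{equation}
Since $\gamma_kT_1=\eps$, the blocks of $\mathsf R$ are passive until $t_2$. Their total strain is at most $CL^4/T_1$ in absolute value.

Put $d_k=b_k-b_k(t_1)$, and let $d$ be this function for $\mathsf E_2$. We claim that $d\le0$ somewhere in $J_0=[t_1+T_1/4,t_1+T_1/2]$. Suppose not. By \eqref{tail}, we then have $0<d\le d_k\le CL$ on $J_0$ for every block of $\mathsf R$. Within one round the functions $d_k$ differ by at most $C\eps L^2\le1$. So at each time of $J_0$, each round contains a block with $|d_k-j|\le2$, that is, with $\mu_k\ge e^{-4}$. By \eqref{passive}, each round lowers $d(t_1+T_1/2)$ by at least $c\eps$. Thus $d(t_1+T_1/2)\le CL-cL^2<0$, a contradiction.

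\step{Step 6: The block $\mathsf E_2$.}
On $[t_1,t_1+L^{-5}T_1]$ we have $|d-p|\le2$. By \eqref{pulse}, $\gamma_k\int\mu_k\le Ce^{-L}$ up to the end of this interval, where $e^{-2d}\le CL^5e^{-2L}$. On $J=[t_1+L^{-5}T_1,t_1+T_1/2]$, the preceding strain bounds give
\[
|d'|\le CL^5/T_1,\qquad\int_J(d')_+\le C\log L .
\]
By Step 5 there are first times $t^\flat<t^\sharp$ in $J$ at which $e^{-2d}$ equals $L^{-6}e^{-L}$ and $e^{-L+\sqrt L}$.

The block is passive until $t^\flat$, when it is vertical with aspect $a=L^{-6}e^{-L}$. On $[t^\flat,t^\sharp]$ the variation of $d$ is at most $\sqrt L$. The bound on $d'$ near $t^\sharp$ gives $\int_{t^\flat}^{t^\sharp}\gamma_ke^{-2d}\ge cL^{-5}e^{\sqrt L}$. The only later block is $\mathsf E_1$, whose strength times $T_1$ is $e^{20L-L^2}$. The reflected form of Lemma~\ref{engine} applies, and
\begin{equation}\label{E2}
e^{L/4}\le-\int_{t_1}^{t_2}s_{\mathsf E_2}\le C\gamma_kT_1=Ce^L .
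\end{equation}

\step{Step 7: The block $\mathsf E_1$.}
By \eqref{before}, the negative variation of $b_k$ on $[t_0,t_1]$ is at most $2$. Let $t''$ be the first time after $t_0$ at which $b=2L^4+2L$. Then $t_1-t''\ge e^{-\sqrt L}$, so the preceding strain bounds give $|b_k'|\le Ce^{\sqrt L}$ on $[t_0,t'']$.

We have $b_k-\lambda_k\le2-11L$ until $t'$, and $b_k-\lambda_k\ge-9L-1$ at $t''$. Let $t^\flat<t^\sharp<t''$ now be the first times at which $\mu_k$ equals $L^{-6}e^{-20L}$ and $e^{-20L+3\sqrt L}$. The block is passive until $t^\flat$. On $[t^\flat,t^\sharp]$ the variation of $b_k$ is at most $2\sqrt L$, and $\int\gamma_k\mu_k\ge ce^{2\sqrt L}$. Lemma~\ref{engine} and \eqref{wk} give
\begin{equation}\label{E1}
\int_{t_0}^{t_1}s_{\mathsf E_1}\ge e^{5L}.
\end{equation}

\step{Step 8: The new cycle.}
On $[t_0,t_1]$ the negative variation of $b_+$ is at most $3$, by \eqref{before}. On $[t_2,t_3]$ it is at most $Ce^{2L^2}T_2\le1$. By \eqref{E1} and \eqref{E3}, $b_+$ increases by at least $e^{5L}-3$ on each of these intervals.

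On $[t_1,t_2]$ the positive variation is at most $CL^3$. This follows from \eqref{tail}, the passivity of $\mathsf E_3$, and $e^{20L}T_1\le1$. The group $\mathsf R$ contributes at most $CL^4$ in absolute value. By \eqref{E2},
\[
\tfrac12e^{L/4}\le b_+(t_1)-b_+(t_2)\le Ce^L .
\]
Finally, $|b_+'|\le Ce^{2L^3}$. Since $L_+=\lceil e^{L/1000}\rceil$, all conditions of Definition~\ref{cycle} hold. \qed

\section{Creation of the blocks by buoyancy}\label{sec5}

We now prove Proposition~\ref{induction}. Put
\[
N=e^{A/146},\qquad K=N^{54},\qquad M=N^{50},\qquad\rho=N^{-101},\qquad\ell=N^{-99}.
\]
In this section $X\lesssim Y$ means $X\le\exp(CL^{20})Y$, uniformly in $\lambda$. Since $A\ge L^{100}$, such factors are negligible compared with any fixed positive power of $N$ or of $1/r$.

\step{Step 1: A moving frame.}
Let $\tilde b=b-b(S_1)+100\log N$, so that $\tilde b(S_2)=-46\log N$. Set $t_a=S_2+e^{-\sqrt L}$, and let $t_0$ be the first later time at which $\tilde b=52\log N$. These times satisfy the assumptions of Section~\ref{sec4}. Introduce
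\[
x=\rho(e^{-\tilde b}y_1,e^{\tilde b}y_2),\qquad Q(x)=\rho^{-2}\widetilde Q(y),\qquad\phi(x)=\rho^2\widetilde\phi(y),\qquad\theta(x)=\widetilde\theta(y).
\]
Other stream functions are rescaled like $\phi$. In these variables the linear flow disappears, and $D_t=\partial_t+\nabla_y^\perp\widetilde\phi\cdot\nabla_y$. The equation $\Delta^2\Psi=Q$ becomes
\[
\mathcal L^2\widetilde\Psi=\widetilde Q,\qquad\mathcal L=e^{2\tilde b}\partial_1^2+e^{-2\tilde b}\partial_2^2 .
\]
Moreover,
\begin{equation}\label{scaling}
\|Q\|_{L^2_x}=\rho^{-1}\|\widetilde Q\|_{L^2_y},\qquad\|\nabla_x\theta\|_{L^2_x}\le e^{|\tilde b|}\|\nabla_y\widetilde\theta\|_{L^2_y},\qquad\partial_{x_1}=\rho^{-1}e^{\tilde b}\partial_{y_1}.
\end{equation}
At time $t_0$ we have $x=\ell z$, where $z=(y_1/K,My_2)$.

\step{Step 2: The target.}
Fix a nonzero odd $F_0\in C_c^\infty$ that in $\cK$ is nonnegative and supported in $[1,2]^2$. With the tabulated signs, let $F=\sum_kF_k$, where
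\[
F_k(z)=\pm\gamma_k\frac{\ell^2}{\ell_k^2}F_0\Bigl(\frac{\ell z_1}{\ell_ke^{\lambda_k}},\frac{\ell z_2}{\ell_ke^{-\lambda_k}}\Bigr).
\]
Each fixed derivative of $F$ is $\lesssim1$. On its support, $|z_1|\le1$ and $|z_2|\le e^{-L^{10}}$. Let $\chi_1\in C_c^\infty(-1,1)$ be even and equal to $1$ on $[-\frac12,\frac12]$. Define the odd function
\[
P(z)=\frac{\chi_1(z_2)}{2\cdot7!}\int F(z_1,s)|z_2-s|^7ds .
\]
The difference $\partial_2^8P-F$ is supported in $\frac12\le|z_2|\le1$. Since $\int F\,dz_2=0$,
\begin{equation}\label{comp}
\|\partial_2^8P-F\|_1\le C\int|z_2||F|\le Ce^{2L^3-L^{10}}.
\end{equation}

Fix an even, smooth, $1$-periodic function $\varpi\ge0$ of mean $1$, supported within distance $1/8$ of the integers. Put
\[
W(y)=K^{-1}M^{-7}\varpi(y_1)P(y_1/K,My_2),\qquad Q_*=(\partial_2^2-\partial_1^2)^2\partial_2^4W .
\]
We take $\widetilde Q(t_a)=Q_*$ and $\widetilde Q_k=(M/K)\varpi(y_1)F_k(z)$, and let $\widetilde Q_w$ be the remainder. As a function of $y_1$, each $F_k$ varies slowly compared with $\varpi$. So (D1) holds with an absolute $C_0$. The terms of $Q_*$ containing $\partial_1$ have $L^1$ norm $\lesssim M^{-2}$. Together with \eqref{comp}, this gives (D2).

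\step{Step 3: Shearing the target.}
Fix a smooth $1$-periodic $H$ with $H'(s)=s$ for $|s|\le1/4$. Let
\[
\Phi_\sigma(y)=(y_1,y_2+\sigma H'(y_1)),\qquad0\le\sigma\le1 .
\]
Near the support of $\varpi$ we have $H''=1$. There, composition with $\Phi_1$ turns $\partial_1+\partial_2$ into $\partial_1$. Consequently
\begin{equation}\label{struct}
Q_*\circ\Phi_1=\partial_1^2\partial_2^2Z,\qquad Q_*\circ\Phi_\sigma=\partial_2^4Z_\sigma,
\end{equation}
where $Z=[(\partial_2-\partial_1)^2\partial_2^2W]\circ\Phi_1$ and $Z_\sigma=[(\partial_2^2-\partial_1^2)^2W]\circ\Phi_\sigma$. These functions are supported in a subset of $[-K,K]\times[-1,1]$ of measure at most $4K/M$. Hence
\begin{equation}\label{Z}
\|\nabla^jZ\|_p+\|\nabla^jZ_\sigma\|_p\lesssim(M/K)^{1-1/p}M^{j-4},\qquad j\le5,\quad1\le p\le\infty .
\end{equation}

\step{Step 4: Definition of $\theta$ and $\phi$.}
Choose $t_{\rm on}\in(S_0,S_1)$ and $t_{\rm off}\in(S_1,S_2)$ at which $\tilde b=0$. Let $\zeta(t)\in[0,1]$ be smooth, equal to $1$ on $[t_{\rm on},t_{\rm off}]$ and supported within $e^{-\sqrt L}$ of this interval. Let $\sigma(t)$ decrease smoothly from $1$ to $0$ inside $(S_2,t_a)$. We can arrange that $|\zeta'|+|\sigma'|+|\sigma''|\lesssim1$. For $t\le t_a$ define
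\[
\widetilde\theta=-\alpha c_*\zeta\,\partial_1\partial_2^2Z,\qquad
\widetilde Q=a(t)\,Q_*\circ\Phi_{\sigma(t)},\qquad
a(t)=c_*\int_{S_0}^tm_1\rho e^{\tilde b}\zeta .
\]
The constant $c_*$ is chosen so that $a(S_2)=1$. Integration over $|t-S_1|\le e^{-\sqrt L}$ shows that $c_*\lesssim N$. The shear is produced by the stream function
\[
\widetilde\psi^s=-\sigma'(t)H(y_1)\,\chi_1\bigl(y_1/(2K)\bigr)\,\chi_1(N^{-92}y_2).
\]

For $t\ge t_a$ we set $\theta=\psi^s=0$, and let $Q$ be the solution of \eqref{aux} given by Proposition~\ref{package}. We take $\vartheta_0=0$ near $t_a$ and $\vartheta_0=1$ after a very short time, specified in Step 5. Only afterwards, and before $t_0$, does $\vartheta_1$ pass from $0$ to $1$, with $|\vartheta_1'|\lesssim1$. We put $\psi^c=0$ for $t\le t_a$, and
\[
\phi=\chi(4x/r)\Psi[Q]+\psi^s-\psi^c .
\]

From the beginning of $\supp\zeta$ until $t_a$, Definition~\ref{cycle} gives $N^{-46}\lesssim e^{\tilde b}\lesssim N^{100}$. Together with Proposition~\ref{package}, this shows that $Q,\theta,\psi^s,\psi^c$ are always supported in $B_d$, where $d=N^{-1/2}\le r^{100}$. The outer cutoff equals $1$ there. The functions $\phi$ and $\theta$ are smooth and have the required support.

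\step{Step 5: The principal residuals.}
For $t\le t_a$, \eqref{scaling} and \eqref{struct} show that the term containing $a'$ cancels the buoyancy. The term containing $\sigma'$ cancels the advection by $\nabla^\perp\psi^s$. Thus
\[
\alpha D_tQ+m_1\partial_1\theta=\alpha\,v[Q]\cdot\nabla Q,\qquad
D_t\widetilde\theta=-\alpha c_*\zeta'\partial_1\partial_2^2Z+\nabla^\perp\widetilde\Psi\cdot\nabla\widetilde\theta .
\]
The operators $\partial_1^2\partial_2^2\mathcal L^{-2}$ and $e^{-4\tilde b}\partial_2^4\mathcal L^{-2}$ are products of Riesz transforms conjugated by a diagonal dilation. They are therefore bounded on $L^4$, uniformly in $\tilde b$. We use the first before $S_2$, and the second on $[S_2,t_a]$, where $\tilde b<0$. By \eqref{struct} and \eqref{Z},
\begin{equation}\label{Psi}
\|\nabla^j\widetilde\Psi\|_4\lesssim(M/K)^{3/4}M^{j-4},\qquad j\le2 .
\end{equation}
H\"older's inequality and \eqref{scaling} now give
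\begin{align*}
\|v[Q]\cdot\nabla Q\|_2&\lesssim N^{101}(M/K)^{3/2}M^{-2}=N^{-5},\\
\|\nabla D_t\theta\|_2&\lesssim N(M/K)^{1/2}+N^{100}N(M/K)^{3/2}M^{-2}=N^{-1}+N^{-5}.
\end{align*}
For the first term of the second line we used $|\tilde b|\le1$ on $\supp\zeta'$. Poincar\'e's inequality gives $\|\cR_2\|_{H^1}\lesssim N^{-1}$. Also $\|\theta\|_\infty\lesssim N/K$.

For $t\ge t_a$ we have $D_tQ=(1-\vartheta_0)v[Q]\cdot\nabla Q$. The data at $t_a$ are bounded in $C^2$ uniformly in $\lambda$. So if $\vartheta_0$ switches on fast enough, this term remains $\lesssim N^{-5}$ in $L^2$ for every $\lambda$. We fix $\vartheta_0$ in this way before choosing $\lambda$.

\step{Step 6: The two corrections.}
On $[S_2,t_a]$, $e^{2\tilde b}$ is comparable to $N^{-92}$. Each application of $\mathcal L$ to $\widetilde\psi^s$ therefore gains a factor $N^{-92}$. Further time or space derivatives cost $\lesssim1$. The velocity in the moving frame is $\lesssim1$, by \eqref{Psi} and Sobolev embedding. The support of $\widetilde\psi^s$ has measure at most $CN^{146}$. Hence
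\[
\|D_t\Delta^2\psi^s\|_2\lesssim N^{101-184+73}=N^{-10},\qquad|\Delta\psi^s|+|D_t\Delta\psi^s|\lesssim N^{-92}.
\]

Where $\vartheta_1\ne0$, the field $U$ of \eqref{aux} is the actual velocity in $B_{r/4}$. Lemma~\ref{core} applies to $\Psi[Q]$ and $U$, with $\Lambda=N^{300}$. It bounds the contribution of $\psi^c$ to $\cR_1$ and to $\Delta\phi$ by $CN^{900}r_+^{1/2}$. This is less than $r$, because $\log N\le L^{2000}$ and $\log(1/r_+)\ge e^{L/20}$.

\step{Step 7: Lower-order terms and the outer cutoff.}
At all times $\int Q=0$, $\|Q\|_1\lesssim1$ and $\|Q\|_\infty\le N^{300}$. The formula for $\nabla G$ shows that the velocity is $\lesssim d$ on $B_d$ and $\lesssim r$ on $B_r$. By construction, $\partial_tQ=\diver\mathcal J$, where $\mathcal J$ is an advective flux minus $(m_1/\alpha)\theta e_1$. It is supported in $B_d$, with $\|\mathcal J\|_1\lesssim d$ and $\|\mathcal J\|_\infty\le N^{300}$.

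The kernel $\nabla\Delta G$ is $O(1/|x|)$. Split it at $|x|=N^{-400}$. The inner part has $L^1$ norm at most $CN^{-400}$, and the outer part has $L^2(B_2)$ norm $\lesssim1$. Young's inequality gives
\[
\|\nabla\Delta\Psi[Q]\|_{L^2(B_1)}\lesssim1,\qquad\|\partial_t\Delta\Psi[Q]\|_{L^2(B_1)}\lesssim d .
\]
Since $\Delta G$ is logarithmic, $\|\Delta\Psi[Q]\|_{L^2(B_r)}\lesssim r$. Thus $(D_t-m_0)\Delta\Psi[Q]$ is $\lesssim r$ in $L^2(B_r)$.

For $r/4\le|x|\le r/2$, the identity $\int Q=0$ and the bound on $\mathcal J$ give
\[
|\nabla^j\Psi[Q]|+|\nabla^j\partial_t\Psi[Q]|\lesssim d\,r^{-j},\qquad j\le5 .
\]
So all terms in which a derivative falls on $\chi(4x/r)$ are $\lesssim dr^{-5}\le r$. This accounts for every term of \eqref{res}, and (a) follows.

\step{Step 8: Properties (b) and (c).}
For $t\ge t_0$ we have $\theta=0$, and $\phi=s[Q]x_1x_2$ in $B_{r_+}$. For $t\ge S_2$ we have $\|Q\|_1\ge c$, so $\|Q\|_2\ge c/d$. The disc $B_{2r_+}$ accounts for at most $CN^{300}r_+$ of this norm. Since $\Delta^2\phi=Q$ on $B_d\setminus B_{2r_+}$ for $t\ge t_0$, (b) follows. Finally, the definitions of $\theta$ and $a$ give $\int m_1\|\partial_1\theta\|_2\,dt=\alpha\|Q(S_2)\|_2\ge c/d$. This proves (c). \qed

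\section{Proof of Theorem \ref{main}}\label{sec6}

Translate $\Omega$ so that it contains the origin, which in case (ii) is its centre. Let $b=L^{100}b_0$, where $b_0$ is a fixed smooth function on $[0,T_0]$ that is constant near $0$ and then rises by $2$, falls by $1$ and rises by $2$. For large $L$ this is an $L$-cycle with $S_0>0$.

\step{Step 1: The initial flow.}
We need a smooth $\psi_0$ that vanishes on $\Gamma$ and near $t=0$, and equals $b'x_1x_2$ in $B_r$. In case (i) we take $\psi_0=b'x_1x_2\chi(x/r)$.

In case (ii), let $\Omega=B_R$. In polar coordinates $(|x|,\varphi)$, let $\Psi_1$ be the multiple of
\[
\bigl(I_2(|x|/\sqrt\alpha)-I_2(R/\sqrt\alpha)|x|^2/R^2\bigr)\sin2\varphi
\]
with $\partial_{12}\Psi_1(0)=1$. It exists because the modified Bessel function satisfies $I_2(s)=s^2/8+O(s^4)$ and $I_2(s)>s^2/8$. It vanishes on $\Gamma$, and $(1-\alpha\Delta)\Delta\Psi_1=0$. Let $\mathcal Tq$ solve $(1-\alpha\Delta)\Delta\psi=q$ with $\psi=\Delta\psi=0$ on $\Gamma$. For odd $q$, consider
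\begin{gather*}
\psi=\mathcal Tq+\bigl(b'-\partial_{12}\mathcal Tq(0)\bigr)\Psi_1,\qquad\psi_0=\psi-\chi(x/r)(\psi-b'x_1x_2),\\
\partial_tq+\nabla^\perp\psi_0\cdot\nabla q=m_0\Delta\psi,\qquad q(0)=0 .
\end{gather*}
The velocity is tangent to $\Gamma$, and $\|\psi\|_{W^{4,4}}\le C(\|q\|_\infty+|b'|)$. Iteration along characteristics and Gronwall's inequality give a smooth odd solution on $[0,T_0]$, with $\|q\|_\infty\le CL^{100}$ and $|\nabla\psi_0|\le CL^{100}|x|$.

The equation then bounds $\partial_tq$ in $W^{-1,4}$, and hence $\partial_t\psi$ in $W^{3,4}\subset C^2$, by $CL^{200}$. Since $\Delta^2\psi=(\Delta\psi-q)/\alpha$, Lemma~\ref{core} applies with $U=\nabla^\perp\psi_0$ and $\Lambda=CL^{200}$. Only the cutoff term contributes to the residual, so
\begin{equation}\label{base}
\|\cR_1(\psi_0,0)\|_2\le CL^{600}r^{1/2}\le1/L .
\end{equation}
We define $\g$ as the tangential traction of this flow, extended smoothly to physical times in $[0,T]$.

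\step{Step 2: Iteration.}
Start from $L_1=L$ and $b^{(1)}=b$, and apply Proposition~\ref{induction} repeatedly. We obtain $L_j$-cycles $b^{(j)}$ on nested intervals $[S_0^j,S_3^j]$, with $S_0^{j+1}>S_2^j$. We also obtain radii $r_j$ and pairs $(\phi_j,\theta_j)$, which we extend by zero to earlier times. Put
\[
t_*=\lim_jS_0^j,\qquad\psi=\psi_0+\sum_{j\ge1}\phi_j,\qquad\theta=\sum_{j\ge1}\theta_j .
\]
On compact subintervals of $[0,t_*)$ the sums are finite. Hence $(\psi,\theta)$ is smooth there, and it equals $(\psi_0,0)$ near $\Gamma$.

During $[S_0^j,t_*]$, the sum of the earlier stages equals $((b^{(j)})'x_1x_2,0)$ in $B_{r_j}$, where its residuals vanish. The $j$th stage is supported in $B_{r_j/2}$. Therefore the residuals add:
\[
\cR_i(\psi,\theta)=\cR_i(\psi_0,0)+\sum_{j\ge1}\cR_i\bigl((b^{(j)})'x_1x_2+\phi_j,\theta_j\bigr),\qquad i=1,2 .
\]
The $j$th term is zero before $S_0^j$ and is smooth on $[0,t_*]\times\overline\Omega$. Since $\sum1/L_j\le2/L$, property (a) shows that the two series converge in $C([0,t_*];L^2)$ and $C([0,t_*];H^1)$. By \eqref{sources}, $h$ and $\bff$ are continuous in $H^1$ up to $t_*$. In case (ii), \eqref{base} bounds their norms by $C/L$, which is less than $\eps_0$ for large $L$. Property (a) also bounds $\|\theta\|_\infty$ and $\|\bu\|_{H^1}$.

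\step{Step 3: Blow-up.}
For $t\ge S_0^{j+1}$ we have $\Delta^2\psi=\Delta^2\phi_j$ on $B_{r_j}\setminus B_{r_{j+1}}$. By (b), $\|\bu(t)\|_{H^3}\ge cL_j$. The functions $\theta_j$ have disjoint time supports, so (c) shows that $\|\nabla\theta\|_2$ is unbounded.

On the annulus $r_j/2<|x|<r_j$ the flow is $(b^{(j)})'x^*$ during $[S_1^j,S_2^j]$. Hence $\int_0^{t_*}\|\nabla^2\psi\|_\infty dt\ge L_j^{100}$ for every $j$. This integral equals the integral of $\|\nabla\bu\|_\infty$ in physical time. The theorem follows, with $T_*$ the physical time corresponding to $t_*$. \qed

\section{Conclusion and future perspectives}

With sources in $H^1$, a passive scalar in a planar second-grade fluid can be followed for all time, while a buoyant one can produce a singularity. In particular, no bound on the $H^1\times H^3$ norm of the active state, valid for all times, can depend only on the initial data, the traction and the $H^1$ norms of the sources. In a disc this remains so even for arbitrarily small sources.

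Both sources are used in the proof. The scalar source introduces and removes the oscillatory profile. The body force performs the small shear and absorbs the errors. We do not know whether blow-up occurs when $h=0$ and $\bff=0$, which is the case asked about in \cite{Kinra}, or when the sources are smooth up to the singular time.

\end{document}
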